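# SOLVING THE NONLINEAR TRANSPORTATION PROBLEM EXACTLY WITH POLYNOMIALLY MANY EVALUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *We consider the transportation problem in which the dual constraint $y_j\le y_i+c_{ij}$ is replaced by $y_j\le f_{ij}(y_i)$. Each $f_{ij}$ is an arbitrary increasing bijection of the real line, and an oracle evaluates it and its inverse exactly. On a connected graph with $n$ nodes and $m$ edges that admits a strictly positive flow, we find an exact equilibrium with $O(mn^3\log n)$ oracle calls, whatever the real supplies and demands. The work between calls is exponential in general. When the supplies and demands decrease steeply, a second algorithm takes $O(m^3)$ operations in all.*

Keywords: Transportation; imperfectly transferable utility; strongly feasible trees; query complexity.

**Résumé.** – *Nous étudions le problème de transport dont les contraintes duales sont données par des bijections croissantes, évaluées exactement, ainsi que leurs inverses, par un oracle. Sur un graphe connexe admettant un flot strictement positif, $O(mn^3\log n)$ appels suffisent pour trouver un équilibre exact, quelles que soient les masses réelles. Le calcul entre les appels est en général exponentiel. Pour des masses rapidement décroissantes, un second algorithme demande $O(m^3)$ opérations.*

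Mots clés : Transport; utilité imparfaitement transférable; arbres fortement réalisables; complexité en requêtes.

The signature method of Balinski [5] and the forest algorithm of Akgül and Ekin [1] solve the assignment problem in a number of steps that depends only on the size of the graph. Tardos [13] obtained a bound of this kind for arbitrary supplies and demands. These results assume that an edge adds a constant to a price.

With taxes or income effects, an edge transforms prices by an increasing function. This is the model of Demange and Gale [7]. Its version with arbitrary masses is studied in [8] and [12]. In general it has no objective function, and an ascending price method may change its set of tight edges infinitely often [2].

For unit masses and piecewise linear functions, Arunachaleswaran, Barman and Rathi [3] gave an approximation scheme. The recent algorithms for fixed points of $\ell_1$-contractions [14] have bounds that depend on the required precision. The closest result to ours is due to Aziz [4, Appendix E]. For unit masses he finds exact extreme equilibrium prices with polynomially many evaluations of the functions and their inverses, using factorially many internal operations. Applying that result to integer masses by copying nodes makes the number of evaluations depend polynomially on the total mass. Copying does not apply to irrational masses.

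Here, we remove the dependence on the masses. Under the assumptions of Section 1, $O(mn^3\log n)$ evaluations give an exact equilibrium for all real masses, with no bound on slopes or breakpoints (Theorem 1). A similar bound holds for capacitated networks under a reachability hypothesis (Theorem 3).

These are bounds on evaluations. We do **not** obtain polynomial running time for general masses. We obtain it for steep masses, defined in Section 3, whose ratios may be exponentially large (Theorem 2).

We claim no priority for unit masses, nor for the device of keeping bounds for every candidate solution, which may underlie [4] as well. The rounding to quantiles in Section 2 resembles the approximate counting of [9], and the stages resemble the halving algorithm [10]. Section 3 compares numbers with an unknown parameter, as in Megiddo [11].

## 1. PRELIMINARIES

Let $G=(U,V,E)$ be a simple bipartite graph with node set $N=U\cup V$, $n=|N|$ and $m=|E|$. Edges are directed from the sources $U$ to the sinks $V$. Each node $v$ has a real **mass** $b_v>0$, and $b(U)=b(V)$. Put $\beta_v=b_v$ for a sink and $\beta_v=-b_v$ for a source.

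A **flow** is a vector $x\ge0$ with $Ax=\beta$, where $(Ax)_v$ is inflow minus outflow at $v$. In Sections 1–3 we assume:

**(A)** *$G$ is connected, and some flow is positive on every edge.*

This always holds for complete bipartite graphs.

Each edge $e=(i,j)$ has an increasing bijection $f_e:\mathbb R\to\mathbb R$, which is necessarily continuous. A vector $y\in\mathbb R^N$ is **dual-feasible** if

$$y_j\le f_e(y_i),\qquad e=(i,j)\in E.$$

An edge is **tight** if equality holds. Fix a root $r$. An **equilibrium** is a dual-feasible $y$ with $y_r=0$ such that some flow uses only tight edges. When $f_e(t)=t+c_e$, the equilibria are the optimal dual solutions of the transportation problem, normalized at $r$.

The graph and the masses are given. A **call** returns $f_e(t)$ or $f_e^{-1}(t)$ for a chosen $e$ and $t$. Real numbers are stored and compared exactly.

LEMMA 1: *An equilibrium exists.*

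*Proof:* Choose $C>b(V)$. Choose $0=t_0<t_1<\dots<t_n=M$ so that every $f_e$ and $f_e^{-1}$ maps $[-t_k,t_k]$ into $(-t_{k+1},t_{k+1})$. By Kakutani's theorem there are $x\in[0,C]^E$ and $y\in[-M,M]^N$, with $y_r=0$, such that:

- $x_e=C$ if $y_j>f_e(y_i)$, and $x_e=0$ if $y_j<f_e(y_i)$;
- for $v\ne r$, $y_v=M$ if $(Ax)_v<\beta_v$, and $y_v=-M$ if $(Ax)_v>\beta_v$.

Suppose that some $y_v=M$. One of the $n$ intervals $(t_k,t_{k+1})$ contains no coordinate of $y$. Let $S=\{v:y_v\ge t_{k+1}\}$, which is nonempty and excludes $r$. Edges entering $S$ have $x_e=C$, and edges leaving $S$ have $x_e=0$. Moreover, $(Ax)_v\le\beta_v$ on $S$. If $q$ edges enter $S$, summation gives

$$qC\le\beta(S).$$

Since $\beta(S)<C$, we have $q=0$. But then (A) gives $\beta(S)<0$, a contradiction.

The case $y_v=-M$ is symmetric. A set $S=\{v:y_v\le-t_{k+1}\}$ with $q$ leaving edges satisfies $-qC\ge\beta(S)$. This forces $q=0$, and then (A) gives $\beta(S)>0$.

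Hence $(Ax)_v=\beta_v$ for all $v\ne r$, and so also for $r$. Thus $x$ is a flow. In particular $x_e<C$ for every $e$, so $y$ is dual-feasible and $x$ uses only tight edges. □

The next lemma uses the perturbation behind the strongly feasible trees of Cunningham [6].

LEMMA 2: *There is an equilibrium $y^*$ such that, for every nonempty $S\subseteq N\setminus\{r\}$, either a tight edge enters $S$ or $\beta(S)<0$.*

*Proof:* Obtain $\beta^\varepsilon$ by adding $\varepsilon$ at every $v\ne r$ and subtracting $(n-1)\varepsilon$ at $r$. For small $\varepsilon>0$, assumption (A) persists, since a positive flow can be adjusted along a spanning tree. Take an equilibrium for each such $\varepsilon$.

Some set $E^*$ of tight edges occurs for arbitrarily small $\varepsilon$. By compactness, $E^*$ also carries a flow for $\beta$. Let $y^*$ be any of the chosen vectors whose tight set is $E^*$. It is an equilibrium for $\beta$. If no edge of $E^*$ enters $S$, then $\beta(S)+\varepsilon|S|\le0$ for some $\varepsilon>0$. □

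We fix $y^*$ from now on. Each edge $e=(i,j)$ gives a **forward** arc $(i,j)$ with function $g_{ij}=f_e$, and a **reverse** arc $(j,i)$ with function $g_{ji}=f_e^{-1}$. The residual graph $D(x)$ of a flow $x$ contains all forward arcs, and the reverse arcs of the edges with $x_e>0$. Thus $y$ is an equilibrium with flow $x$ exactly when $y_r=0$ and

$$y_v\le g_{uv}(y_u),\qquad (u,v)\in D(x). \tag{1}$$

A spanning tree $T$ is **feasible** if its basic solution $x^T$ is nonnegative. We write $D(T)=D(x^T)$. The feasible trees depend only on the graph and the masses.

Call an arc $(u,v)$ **good** if $g_{uv}(y_u^*)\le y_v^*$.

LEMMA 3:

(i) *For every flow $x$ and every nonempty $S\subseteq N\setminus\{r\}$, a good arc of $D(x)$ enters $S$.*

(ii) *There is a feasible tree $T^*$ such that $y^*$ satisfies* (1) *on $D(T^*)$.*

(iii) *Every equilibrium $y$ satisfies $y\le y^*$.*

*Proof:* (i) The forward arc of a tight edge is good. Every reverse arc is good, because $y^*$ is dual-feasible. If no tight edge enters $S$, then $\beta(S)<0$ by Lemma 2. So $x$ is positive on an edge leaving $S$, and the reverse arc of that edge enters $S$.

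(ii) The flows that use only tight edges form a nonempty face of the flow polytope. Take a vertex of this face and a spanning tree containing its support.

(iii) Let $x$ be a flow for $y$, and suppose that $S=\{v:y_v>y_v^*\}$ is nonempty. A good arc $(u,v)$ of $D(x)$ entering $S$ gives

$$y_v\le g_{uv}(y_u)\le g_{uv}(y_u^*)\le y_v^*,$$

a contradiction. □

So $y^*$ is the greatest equilibrium. Once it is known, $m$ calls identify the tight edges, and a maximum flow computation gives a flow on them.

## 2. THE ALGORITHM

The algorithm of [1] shifts all dual variables on one part of a forest by the same amount. Its validity rests on the fact that reduced costs inside that part do not change. For general functions this fails: while a subtree moves, other edges inside it may become tight any number of times.

We therefore do not move a forest. We keep a vector of labels for every feasible tree $T$, and lower these labels by relaxing the arcs of $D(T)$. If the trees were treated separately, Lemma 3(i) would bring each vector below $y^*$ in $n-1$ rounds, but the number of calls would be exponential.

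Instead, the trees share their calls. At each node we select a few labels as **probes**, and each tree rounds its own label up to a probe before relaxing an arc. We show that this rounding can only delay a tree, and that few trees are delayed in any round.

Let $K$ be the number of feasible trees. Then

$$1\le K\le\binom{m}{n-1}\le\min\{2^m,\ m^{n-1}\}. \tag{2}$$

A **round** with step $h$ is as follows.

> **for** each node $u$ **do**
>
> - list the $K$ trees in nonincreasing order of $\ell_u^T$, breaking ties arbitrarily;
> - let $P_u$ be the set of finite labels in those positions $1+kh$, $0\le k\le4n$, that do not exceed $K$;
> - call the oracle for $g_{uv}(a)$, for every $a\in P_u$ and every neighbor $v$ of $u$.
>
> **for** each feasible tree $T$, each $(u,v)\in D(T)$ with $v\ne r$, and each $a\in P_u$ with $a\ge\ell_u^T$ **do**
>
> - $\ell_v^T\leftarrow\min\{\ell_v^T,\ g_{uv}(a)\}$.

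A **stage** consists of $2n$ rounds with the same step. The whole algorithm is:

> $\ell_r^T\leftarrow0$ and $\ell_v^T\leftarrow+\infty$, for every feasible tree $T$ and every $v\ne r$
>
> $B\leftarrow K$
>
> **while** $B\ge1$ **do**
>
> - perform a stage with step $h=\lceil B/(4n)\rceil$;
> - $B\leftarrow B/2$.
>
> **return** $y_v=\max_T\ell_v^T$, $v\in N$.

Labels never increase. We first show that one tree never falls below the equilibrium.

LEMMA 4: *Throughout the algorithm, $\ell^{T^*}\ge y^*$.*

*Proof:* This holds initially. An update along $(u,v)\in D(T^*)$ uses a probe $a\ge\ell_u^{T^*}\ge y_u^*$. By Lemma 3(ii),

$$g_{uv}(a)\ge g_{uv}(y_u^*)\ge y_v^*.\quad\square$$

For the analysis, put

$$S(T)=\{v:\ell_v^T>y_v^*\}.$$

Call $T$ **open** if $S(T)\ne\varnothing$. The sets $S(T)$ can only shrink, and they never contain $r$. The algorithm does not know which trees are open.

LEMMA 5: *Suppose that at most $B$ trees are open at the beginning of a round with step $h=\lceil B/(4n)\rceil$. Then $S(T)$ loses a node during the round for all but at most $n(h-1)$ of the open trees.*

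*Proof:* Fix a node $u$. Let $s$ be the number of trees with $\ell_u^T>y_u^*$. These trees are open, so $s\le B\le4nh$. They occupy the first $s$ positions of the list at $u$.

Put $k=\lceil s/h\rceil\le4n$. Call the trees in positions $s+1,\dots,\min\{kh,K\}$ **delayed at $u$**. There are at most $h-1$ of them.

Suppose that $u\notin S(T)$ and that $T$ is not delayed at $u$. Then the position of $T$ is at least $1+kh$. So position $1+kh$ exists, and its label $a$ satisfies

$$\ell_u^T\le a\le y_u^*. \tag{3}$$

In particular $a$ is finite, and $a\in P_u$.

At most $n(h-1)$ trees are delayed at some node. Let $T$ be any other open tree. By Lemma 3(i), a good arc $(u,v)\in D(T)$ enters $S(T)$. The round relaxes this arc with the probe in (3). Afterwards

$$\ell_v^T\le g_{uv}(a)\le g_{uv}(y_u^*)\le y_v^*,$$

so $v$ has left $S(T)$. □

LEMMA 6: *If at most $B$ trees are open when a stage begins, then fewer than $B/2$ are open when it ends.*

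*Proof:* Lemma 5 applies to every round of the stage. Count the pairs consisting of a round and an open tree whose set $S(T)$ does not shrink in that round. There are at most $2n^2(h-1)$ such pairs.

Since $|S(T)|\le n-1$, a tree that is still open after $2n$ rounds belongs to more than $n$ of these pairs. The number of such trees is therefore at most

$$2n(h-1)<2n\cdot\frac{B}{4n}=\frac B2.\quad\square$$

Now we bound the total number of calls.

THEOREM 1: *Under assumption* (A), *for arbitrary positive real masses and arbitrary increasing bijections $f_e$, the algorithm returns the greatest equilibrium exactly. It is deterministic and makes at most*

$$4mn(4n+1)(1+\log_2K)=O\bigl(mn^2\min\{m,\ n\log n\}\bigr)$$

*calls.*

*Proof:* By Lemma 6 and induction, at most $B$ trees are open whenever the loop condition is tested. At termination $B<1$, so no tree is open, and $\ell^T\le y^*$ for all $T$. By Lemma 4, the returned vector equals $y^*$.

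There are $1+\lfloor\log_2K\rfloor$ stages of $2n$ rounds. A round makes at most

$$(4n+1)\sum_{u\in N}\deg(u)=2m(4n+1)$$

calls. The bound follows from (2). □

The internal work is $\binom m{n-1}n^{O(1)}$ operations, but polynomial storage suffices. The labels of any one tree can be recomputed from the recorded probes and answers, and every finite label is either $0$ or one of those answers. The next probes can therefore be found by enumerating the trees and counting how often each value occurs.

## 3. STEEP MASSES

Call the masses **steep** for an order $v_1,\dots,v_n$ of the nodes if

$$b_{v_k}>\sum\{b_{v_l}: l>k,\ v_l\text{ adjacent to }v_k\},\qquad k=2,\dots,n. \tag{4}$$

For example, take a complete bipartite graph with $v_1$ and $v_2$ on opposite sides. Give $v_k$ the mass $2^{-k}$ for $k\ge2$, and let the mass of $v_1$ balance the two sides.

By (4), every flow is positive on some edge joining $v_k$ to an earlier node, for each $k\ge2$. That edge is tight at any equilibrium using the flow. Hence $y^*$ satisfies

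$$y_v=\min_u g_{uv}(y_u)\quad(v\in V),\qquad\quad y_v=\max_u g_{uv}(y_u)\quad(v\in U), \tag{5}$$

where $v\ne v_1$ and $u$ ranges over the earlier neighbors of $v$.

Let $Y(t)$ be the vector obtained from (5) with $y_{v_1}=t$. It is computed in $O(m)$ operations, and each coordinate is strictly increasing in $t$. Thus $y^*=Y(t^*)$, where $t^*$ is the unique zero of $Y_r$. We can compare any number with $t^*$ in $O(m)$ operations.

Bisection need not reach $t^*$ exactly. Instead, we eliminate edges. Call an edge **live** if it has not been eliminated. Only edges that are not tight at $y^*$ will be eliminated. So $y^*$ continues to satisfy (5) with $u$ restricted to live earlier neighbors. Comparisons with $t^*$ always use the original graph.

LEMMA 7: *In $O(m^2)$ operations we can find either $t^*$ or a live edge that is not tight at $y^*$.*

*Proof:* For each $v\ne v_1$ choose a live earlier neighbor $p(v)$. Define

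$$z_{v_1}=t^*,\qquad z_v=g_{p(v)v}(z_{p(v)}).$$

The vector $z$ is unknown, but we can compare any number $a$ with $z_v$ in $O(m)$ operations. To do so, carry $a$ along the parent path to $v_1$, and compare the result with $t^*$. If equality ever occurs, we have found $t^*$. Assume that it does not.

A **claim at $v$** is a statement of the form $y_v^*>a$ or $y_v^*<a$. We maintain a set of claims, all of which hold with $z$ in place of $y^*$. We begin with $y_r^*>0$ or $y_r^*<0$, according to the sign of $z_r$. This initial claim is false.

Scan $v=v_n,\dots,v_2$. On reaching $v$, retain only the strongest claim at $v$ in each direction. Write $p=p(v)$, and suppose that $v$ is a sink. For a source, reverse all inequalities below.

- Replace a claim $y_v^*<a$ by $y_p^*<g_{vp}(a)$. The new claim holds for $z$, and by (5) it implies the old one.

- For a claim $y_v^*>a$, test whether $z_u>g_{vu}(a)$ for every live earlier neighbor $u$. If so, replace it by the claims $y_u^*>g_{vu}(a)$ for these $u$. By (5), they together imply the old claim.

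- If the test fails at $u$, then $u\ne p$. Discard all claims and any previous mark, **mark** the edge $pv$, and continue the scan at the next node with just the two claims
$$y_p^*>g_{vp}(a),\qquad y_u^*<g_{vu}(a).$$
Both hold for $z$. Together they imply
$$y_v^*\le g_{uv}(y_u^*)<a<g_{pv}(y_p^*),$$
so they imply that the marked edge is not tight.

At the end of the scan, all claims are at $v_1$. They are true, because $z_{v_1}=y_{v_1}^*$.

If no edge had been marked, these claims would imply the false initial claim. Hence an edge was marked. The final claims imply the two claims introduced with the last mark, so the last marked edge is not tight.

The scan makes $O(m)$ comparisons with coordinates of $z$, each costing $O(m)$ operations. □

THEOREM 2: *Assume* (A), *and suppose that an order satisfying* (4) *is given. For any root, the equilibrium is unique and can be found exactly in $O(m^3)$ operations, including calls.*

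*Proof:* Every equilibrium satisfies (5), which gives uniqueness. Apply Lemma 7 repeatedly, eliminating the edge it returns. At most $m$ edges can be eliminated, so $t^*$ is found within $m+1$ applications. Return $Y(t^*)$. □

## 4. VARIATIONS

The least equilibrium is found by exchanging sources and sinks, replacing $y$ by $-y$, and replacing each $f_e$ by $t\mapsto-f_e^{-1}(-t)$.

In matching markets, agents may remain unmatched and the two sides need not balance. Regard $y_i$ as the utility of source type $i$, and $-y_j$ as the utility of sink type $j$. Utilities must be nonnegative, and must be zero for a type that is not fully matched.

To obtain this model, add a source $u_0$ of mass $b(V)+1$ and a root sink $r$ of mass $b(U)+1$. Add the edges $(u_0,j)$, $(i,r)$ and $(u_0,r)$, all with the identity function. The enlarged problem satisfies (A), whatever the original bipartite graph. Every flow uses $(u_0,r)$, so $y_{u_0}=0$. Thus Theorem 1 finds the source-optimal stable outcome with a number of calls polynomial in the number of types and independent of their populations.

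Finally, consider an arbitrary directed network with real demands $\beta$, capacities in $(0,\infty]$, and an increasing bijection on each edge. Now $D(x)$ contains the forward arcs of unsaturated edges and the reverse arcs of edges with positive flow. Equilibrium is still defined by (1). An arc is tight if it satisfies (1) with equality.

THEOREM 3: *Suppose that such a network has an equilibrium $y^*$, with flow $x^*$, in which every node can be reached from $r$ along tight arcs of $D(x^*)$. Then $y^*$ can be found exactly with $O(m^2n^2)$ calls.*

*Proof:* Run the algorithm of Section 2 with one label vector for each distinct residual graph of a feasible flow. There are at most $3^m$ of these, and listing them requires no calls. The graph $D(x^*)$ plays the role of $D(T^*)$. It remains to prove Lemma 3(i).

Let $x$ be a feasible flow and let $S\subseteq N\setminus\{r\}$ be nonempty. A tight arc of $D(x^*)$ enters $S$. If this arc belongs to $D(x)$, it is the required good arc.

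Otherwise, $x$ sends a greater net amount into $S$ along the corresponding edge than $x^*$ does. The total net amounts are equal, so on some other edge of the cut $x$ sends less into $S$ than $x^*$ does. Let $(u,v)$ be the arc of that edge directed into $S$, and let $g$ be its function. This arc belongs to $D(x)$, and its opposite belongs to $D(x^*)$. By (1), $y_u^*\le g^{-1}(y_v^*)$, so $(u,v)$ is good. □

We leave open whether, for arbitrary masses, the internal work can also be made polynomial.
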